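# VARIATIONAL MONTE CARLO — SHARP DEPENDENCE OF THE GENERALIZATION ERROR ON THE APPROXIMATION QUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Empirical risk minimization on a compact, possibly non-convex model class is examined under the assumptions of Eigel, Schneider, Trunschke and Wolf. Their covering number estimate is replaced by a bound which improves with the approximation quality of the class. The bound is shown to be optimal up to absolute constants for every class, sample size, approximation quality and confidence level of at least 7/8, even among methods with adaptively chosen samples. For classes with polynomial entropy, it improves the known loss-dependent rates by a power of the sample size. A second characterization is obtained for squared losses. As an application, the sample size needed for quasi-optimality in finite dimensions is reduced from order $\mathcal E_{\rm best}^{-4}$ to order $\mathcal E_{\rm best}^{-1}$ for noise-free problems.

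## 1. Introduction

This article is concerned with the number of samples needed to learn the solution of a high-dimensional variational problem. The *Variational Monte Carlo* method of Eigel, Schneider, Trunschke and Wolf [1] replaces an integral cost functional by an average over $N$ samples and minimizes it on a model class $\mathcal M$. For bounded Lipschitz losses, their main result [1, Theorem 4.12] guarantees a generalization error $\varepsilon$ once $N\gtrsim\varepsilon^{-2}\ln\nu$, where $\nu$ is a covering number at a scale proportional to $\varepsilon$. The authors observe that this is pessimistic for simulated data, which carry almost no noise.

We determine how much is gained in this situation. The relevant parameter $\eta$ is the gap between the minimal cost on $\mathcal M$ and the cost of minimizing separately for each sample. For noise-free problems it is at most the approximation error. Theorem 4.1 gives the worst-case generalization error as a function of $\mathcal M$, $N$, $\eta$ and the confidence level, and shows that no method does better. Theorem 4.2 does the same in expectation for squared losses, where a different complexity functional appears.

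The analysis in [1] follows Cucker and Smale [2]. If $\eta$ is ignored, it can be sharpened by classical chaining with the majorizing measures of Fernique and Talagrand [3], and we claim no novelty for that case of our upper bound. Small losses are usually exploited by localization [4]. The closest result we know is due to Xu and Zeevi [5], from whom we take the parameter $\eta$ and its name, the *effective loss*. For entropy $r^{-\beta}$ with $0<\beta<2$, their theorem and Dudley's integral yield the rate
$$\eta^{1/2-\beta/4}N^{-1/2}+N^{-2/(2+\beta)} .$$
This requires only entropy in empirical $L^2$ norms. Under the assumptions of [1], we improve both terms to
$$\eta^{\min\{1/2,\,1-\beta/2\}}N^{-1/2}+N^{-\min\{1,\,1/\beta\}}\qquad(\beta\ne1).$$

For smooth losses, Srebro, Sridharan and Tewari [6] prove loss-dependent bounds in terms of Rademacher complexities, with additional logarithmic factors. An entropy integral without square root is used by Doron-Arad, Mehalel and Mossel [7] for online learning of exactly realizable data. The restricted isometry approach of [8] gives quasi-optimality for least squares when a variation constant is bounded, which we do not assume. Concerning lower bounds, Kleinberg, Slivkins and Upfal [9] use trees of balls to determine regret exponents on metric spaces, and Yang and Yuan [10] treat linear losses with Gaussian data.

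Our upper bounds come from chaining along lower envelopes of the loss. All increments are then non-negative and their means add up to the effective loss. This is a one-sided form of bracketing [11], combined with a lower tail estimate as in [12]. The lower bounds adapt Talagrand's greedy partitioning [13] to non-additive functionals and use a second moment argument on trees as in [14].

Section 2 fixes the setting, and Section 3 introduces the classes of losses and the complexity measure. The main results are stated and proved in Section 4 and applied to parametric PDEs in Section 5. Section 6 discusses their scope.

## 2. Variational Setting

Let $\mathcal V$ be a Hilbert space, $(\Omega,\rho)$ a probability space and $\mathcal M\subseteq\mathcal V$ a compact set with at least two elements. The loss $\ell(\Phi;x)$ is continuous in $\Phi$ and integrable in $x$. For independent samples $x^i\sim\rho$, set
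$$\mathcal J(\Phi):=\mathbb E[\ell(\Phi;\bullet)],\qquad \mathcal J_N(\Phi):=\mathbb E_N[\ell(\Phi;\bullet)]:=\frac1N\sum_{i=1}^N\ell(\Phi;x^i).$$
Let $\Phi^{\mathcal M}$ and $\Phi^{\mathcal M,N}$ be arbitrary minimizers of $\mathcal J$ and $\mathcal J_N$ on $\mathcal M$. The *generalization error* is
$$\mathcal E_{\rm gen}:=\mathcal J(\Phi^{\mathcal M,N})-\mathcal J(\Phi^{\mathcal M}).$$
If $\mathcal J$ has a minimizer $\Phi^*$ on $\mathcal V$, we also write
$$\mathcal E_{\rm best}:=\min_{\Phi\in\mathcal M}\|\Phi^*-\Phi\|_{\mathcal V},\qquad\mathcal E_{\rm norm}:=\|\Phi^*-\Phi^{\mathcal M,N}\|_{\mathcal V}.$$

For the lower bounds, a *method* is any procedure which selects $N$ points $x^i$, possibly adaptively and at random, observes the functions $\ell(\bullet;x^i)$ and returns some $\Phi\in\mathcal M$. Its *error* is $\mathcal J(\Phi)-\mathcal J(\Phi^{\mathcal M})$. This includes importance sampling and quasi-Monte Carlo rules.

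The letters $c,C$ denote positive absolute constants which may change between occurrences.

## 3. Cost Functionals and Model Classes

3.1. **Cost functionals.** The assumptions of [1, Theorem 4.12] are the following, for $\Phi,\Psi\in\mathcal M$ and almost all $x$.

- **Boundedness** (A1): $|\ell(\Phi;x)|\le C_1$.
- **Lipschitz continuity** (A2): $|\ell(\Phi;x)-\ell(\Psi;x)|\le C_2\|\Phi-\Psi\|_{\mathcal V}$.

By separability, a single null set serves for all $\Phi,\Psi$. Hence $\ell(\bullet;x)$ is 1-Lipschitz for the metric
$$d(\Phi,\Psi):=\min\{C_2\|\Phi-\Psi\|_{\mathcal V},\,2C_1\}.\tag{1}$$
In what follows, $d$ may be any metric which induces the topology of $\mathcal M$.

**Definition 3.1.** *Let $\eta\ge0$.*

- *$\mathcal L_1(\eta)$ consists of the losses for which $\ell(\bullet;x)$ is 1-Lipschitz on $(\mathcal M,d)$ and the effective loss $\mathcal J(\Phi^{\mathcal M})-\mathbb E[\min_{\Phi\in\mathcal M}\ell(\Phi;\bullet)]$ is at most $\eta$.*
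- *$\mathcal L_2(\eta)$ consists of the losses $\ell\ge0$ for which $\sqrt{\ell(\bullet;x)}$ is 1-Lipschitz and $\mathcal J(\Phi^{\mathcal M})\le\eta$.*

Every loss satisfying (A1) and (A2) lies in $\mathcal L_1(\eta)$ for some $\eta\le2C_1$, so no assumption is added to those of [1].

We call a problem *noise-free* if $\ell(\Phi^*;x)\le\ell(\Phi;x)$ for all $\Phi\in\mathcal M$ and almost all $x$. Examples are least squares approximation and residual minimization for a solvable equation. The effective loss is then at most the approximation error $\mathcal J(\Phi^{\mathcal M})-\mathcal J(\Phi^*)$.

3.2. **Model classes.** Let $D$ be the diameter of $(\mathcal M,d)$, let $r_k:=4^{-k}D$ for $k\ge0$, and let $B(\Phi,r)$ denote closed balls in $\mathcal M$. The least number of such balls of radius $r$ covering $\mathcal M$ is $\nu(r)$.

Fix $\delta\in(0,1/8]$ and put $t:=\ln(1/\delta)$. For $0<\lambda\le1$ define
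$$\psi_\lambda(h):=\min\{1,\sqrt h,h/\lambda\},\qquad\psi_0(h):=\min\{1,\sqrt h\}.$$
These functions are non-decreasing, concave and subadditive.

For $L\in\mathbb N$, divide $\mathbb N_0$ into consecutive *blocks* $I$ of length $L$. For $L=\infty$ use a single block. Set
$$\|a\|_{(L)}:=\Big(\sum_I\Big(\sum_{k\in I}|a_k|\Big)^2\Big)^{1/2}.$$
Thus $L=1$ gives the $\ell^2$ norm and $L=\infty$ the $\ell^1$ norm.

**Definition 3.2.** *With $\mu$ ranging over the probability measures on $\mathcal M$, let*
$$S_{\lambda,L}:=\inf_\mu\sup_{\Phi\in\mathcal M}\big\|\big(r_k\,\psi_\lambda(h_k(\Phi))\big)_{k\ge0}\big\|_{(L)},\qquad h_k(\Phi):=\frac1N\ln\frac1{\delta\,\mu(B(\Phi,r_k))}.$$

Since $h_0=t/N$, we have $S_{\lambda,L}\ge D\psi_\lambda(t/N)>0$.

**Lemma 3.3.** *If non-negative sequences satisfy $q_k\le2\sum_{j\le k+2}q_j'$ for all $k$, then*
$$\|(r_k\psi_\lambda(q_k))_k\|_{(L)}\le86\,\|(r_k\psi_\lambda(q'_k))_k\|_{(L)}.$$

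*Proof.* Subadditivity gives $r_k\psi_\lambda(q_k)\le2\sum_{n=-2}^{k}4^{-n}r_{k-n}\psi_\lambda(q'_{k-n})$. A shifted block meets at most two blocks, so every shift has operator norm at most 2. Finally, $4\sum_{n\ge-2}4^{-n}<86$. □

**Lemma 3.4.** *It holds that*
$$\sup_k r_k\psi_\lambda\Big(\frac{t+\ln\nu(2r_k)}N\Big)\le S_{\lambda,L}\le86\,\Big\|\Big(r_k\psi_\lambda\Big(\frac{t+\ln\nu(r_k)}N\Big)\Big)_k\Big\|_{(L)}.$$

*Proof.* A maximal set with mutual distances greater than $2r_k$ has at least $\nu(2r_k)$ points. The balls of radius $r_k$ around them are disjoint, so one has mass at most $1/\nu(2r_k)$.

For the upper bound take $\mu=\sum_k2^{-k-1}\mu_k$, where $\mu_k$ is uniform on the centers of a minimal $r_k$-covering. Then $Nh_k\le2\sum_{j\le k}(t+\ln\nu(r_j))$, and Lemma 3.3 applies. □

## 4. Convergence Analysis

4.1. **Generalization error.** The following theorem is our main result.

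**Theorem 4.1.** *Let $N\ge1$, $\eta\ge0$, $\delta\in(0,1/8]$ and*
$$\mathcal R_1:=\inf_{0<\lambda\le1}\big(\lambda\eta+S_{\lambda,\infty}\big).$$

(i) *Every loss in $\mathcal L_1(\eta)$ satisfies $\mathbb P[\mathcal E_{\rm gen}>C\mathcal R_1]\le\delta$.*

(ii) *Let $\rho$ be the Lebesgue measure on $[0,1]$. For every method there is a loss in $\mathcal L_1(\eta)$ for which its error exceeds $c\mathcal R_1$ with probability greater than $\delta$. If $d$ is given by (1), this loss can be chosen to satisfy (A1) and (A2).*

For squared losses, the scales interact within blocks whose length depends on the accuracy.

**Theorem 4.2.** *Let $N\ge1$, $\eta\ge0$, $\delta=1/8$ and*
$$\mathcal R_2:=\inf_{L\in\mathbb N}\big(4^{-L}\eta+4^LS_{0,L}^2\big).$$

(i) *Every loss in $\mathcal L_2(\eta)$ satisfies $\mathbb E[\mathcal E_{\rm gen}]\le C\mathcal R_2$.*

(ii) *For $\rho$ as above and every method, there is a loss in $\mathcal L_2(\eta)$ for which its expected error is at least $c\mathcal R_2$.*

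**Remark 4.3.** Letting $\lambda\to0$ and using Lemma 3.4 gives
$$\mathcal R_1\le C\Big(r+D\sqrt{(t+\ln\nu(r))/N}\Big)\qquad\text{for all }r>0.$$
Since $D\le2C_1$ for the metric (1), Theorem 4.1 contains [1, Theorem 4.12] with Hoeffding's bound, up to absolute constants. Using $\psi_\lambda(h)\le h/\lambda$ instead gives
$$\mathcal R_1\le\inf_{0<\lambda\le1}\Big(\lambda\eta+\frac{86H}{\lambda N}\Big)\le C\Big(\sqrt{\frac{\eta H}N}+\frac HN\Big),\qquad H:=\sum_kr_k\big(t+\ln\nu(r_k)\big).\tag{2}$$
This has the form of a parametric bound, although $H$ is finite for many infinite dimensional classes.

**Example 4.4.** Let $D=1$, $\eta\le1$ and $\ln\nu(r)\lesssim r^{-\beta}$, with $\delta$ fixed. The rate from [1] is $N^{-1/(2+\beta)}$. Up to constants independent of $N$ and $\eta$, we obtain
$$\mathcal R_1\lesssim\begin{cases}\sqrt{\eta/N}+N^{-1},&\beta<1,\\ \eta^{1-\beta/2}N^{-1/2}+N^{-1/\beta},&1<\beta<2,\\ N^{-1/\beta},&\beta>2.\end{cases}$$
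The first line is (2). For the second, take $r_*=\max\{\eta,N^{-1/\beta}\}$ and $\lambda=(Nr_*^\beta)^{-1/2}$. The terms in Lemma 3.4 are then bounded by a sequence which is of order $\lambda r_*$ at $r_k\approx r_*$ and decays geometrically on both sides. For the third, let $\lambda\to0$ and split the sum at $r_k\approx N^{-1/\beta}$.

We prepare the upper bounds with two lemmas.

**Lemma 4.5.** *Let $Z\ge0$ be integrable and $q\in(0,\infty]$. With probability at least $1-e^{-Nq}$,*
$$\mathbb E[Z]-\mathbb E_N[Z]\le\mathbb E[\min\{Z,\kappa Z^2\}]+\frac{\min\{1,q\}}\kappa\qquad\text{for all }\kappa>0.\tag{3}$$

*Proof.* For $q\ge1$ use $Z\le\min\{Z,\kappa Z^2\}+1/\kappa$. Let $q<1$ and fix $\kappa$. By independence,
$$\mathbb E\big[e^{-\kappa N\mathbb E_N[Z]}\big]\le\exp\big(-N\,\mathbb E[1-e^{-\kappa Z}]\big).$$
Markov's inequality gives $\kappa\mathbb E_N[Z]\ge\mathbb E[1-e^{-\kappa Z}]-q$ with probability at least $1-e^{-Nq}$. Now use $z-(1-e^{-\kappa z})/\kappa\le\min\{z,\kappa z^2\}$. The right-hand side of (3) is deterministic, so we may pass to its infimum over $\kappa$ by monotone convergence of events. □

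For $A\subseteq\mathcal M$ let $f_A(x):=\inf_{\Psi\in A}\ell(\Psi;x)$, and define
$$G(\Phi):=\mathcal J(\Phi)-\mathbb E[f_{\mathcal M}],\qquad G_N(\Phi):=\mathcal J_N(\Phi)-\mathbb E_N[f_{\mathcal M}].$$
Since $\Phi^{\mathcal M,N}$ minimizes $G_N$,
$$\mathcal E_{\rm gen}\le(G-G_N)(\Phi^{\mathcal M,N})+(G_N-G)(\Phi^{\mathcal M}).\tag{4}$$

**Lemma 4.6.** *For every $\mu$ there are nested finite partitions of $\mathcal M$, with $A_0(\Phi)=\mathcal M$ and cells $A_k(\Phi)\ni\Phi$ of diameter at most $r_k$, and numbers $0<q_k(\Phi)\le2\sum_{j\le k+2}h_j(\Phi)$ with the following property. With probability at least $1-\delta/2$, inequality (3) holds for all $\Phi$ and $k\ge0$ with*
$$Z=Z_k(\Phi):=f_{A_{k+1}(\Phi)}-f_{A_k(\Phi)}\ge0,\qquad q=q_k(\Phi).$$

*Proof.* For $j\ge1$ we construct a partition $\mathcal P_j$ greedily. Among the uncovered points, choose $\Psi$ for which $\mu(B(\Psi,r_{j+1}))$ is at least half its supremum. The next cell is the uncovered part of $B(\Psi,2r_{j+1})$, and its weight is $\mu(B(\Psi,r_{j+1}))$. By compactness the process stops.

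The cells have diameter at most $r_j$. The smaller balls are disjoint, so the weights sum to at most one. The cell containing $\Phi$ has weight $w_j(\Phi)\ge\frac12\mu(B(\Phi,r_{j+1}))$.

Let $A_k(\Phi)$ be the cell of $\Phi$ in the common refinement of $\mathcal P_1,\dots,\mathcal P_k$, and set
$$Nq_k(\Phi):=t+\ln2+\sum_{j=1}^{k+1}\ln\frac2{w_j(\Phi)}.$$
The stated bound on $q_k$ follows from $t\ge\ln8$. Both $q_k$ and $Z_k$ depend only on the cell $A_{k+1}(\Phi)$, and the sum of $e^{-Nq_k}$ over these cells is at most $2^{-k-2}\delta$. Lemma 4.5 and a union bound conclude the proof. □

By continuity of the loss, $\sum_kZ_k(\Phi)=\ell(\Phi;\bullet)-f_{\mathcal M}$. Hence
$$\sum_k\mathbb E[Z_k(\Phi)]=G(\Phi),\qquad\sum_k\mathbb E_N[Z_k(\Phi)]=G_N(\Phi).\tag{5}$$

*Proof of Theorem 4.1 (i).* Fix $\lambda$ and a measure $\mu$ which attains $S:=S_{\lambda,\infty}$ up to a factor 2. The Lipschitz condition gives $Z_k\le r_k$. In (3) take $\kappa=\lambda/(4r_k)$ if $q_k\le\lambda^2$, and $\kappa=\psi_0(q_k)/r_k$ otherwise. In both cases,
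$$\mathbb E[Z_k]-\mathbb E_N[Z_k]\le\tfrac\lambda4\mathbb E[Z_k]+4r_k\psi_\lambda(q_k).$$
By (5) and Lemma 3.3, with probability at least $1-\delta/2$,
$$G-G_N\le\tfrac\lambda4G+CS\qquad\text{on }\mathcal M.$$

The function $\ell(\Phi^{\mathcal M};\bullet)-f_{\mathcal M}$ has values in $[0,D]$ and mean $\bar g\le\min\{\eta,D\}$. Let $q=\ln(2/\delta)/N\le2t/N$. Bernstein's inequality gives, with probability at least $1-\delta/2$,
$$(G_N-G)(\Phi^{\mathcal M})\le\min\{D,\sqrt{2D\bar gq}+Dq\}\le\tfrac\lambda4\eta+3D\psi_\lambda(q)\le\tfrac\lambda4\eta+6S.$$
Since $G(\Phi^{\mathcal M,N})\le\eta+\mathcal E_{\rm gen}$, inequality (4) yields $\frac34\mathcal E_{\rm gen}\le\frac12\lambda\eta+CS$. Choose $\lambda$ to attain $\mathcal R_1$ up to a factor 2. □

*Proof of Theorem 4.2 (i).* Fix $L$, put $\lambda=4^{-L}$ and $\lambda'=4^{-L-4}$, and let $\mu$ attain $S:=S_{0,L}$ up to a factor 2. For given $\Phi$ set $a_k=r_k\psi_0(q_k)$, and let $\sigma_k$ be the sum of the $a_j$ over the block containing $k$. We apply (3) with
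$$\kappa_k=\frac{\lambda'a_k}{\sigma_kr_k^2},\qquad\text{for which}\qquad\sum_k\frac{\min\{1,q_k\}}{\kappa_k}=\frac{\|a\|_{(L)}^2}{\lambda'}\le\frac{CS^2}\lambda.$$

Fix $x$ and let $z=\sqrt{\ell(\Phi;x)}$. Then $Z_k\le\min\{z^2,2r_kz\}$. We split $\sum_k\min\{Z_k,\kappa_kZ_k^2\}$ into three parts.

- The indices with $r_k>z$ contribute at most $\lambda'z^4\sum_{r_k>z}r_k^{-2}\le2\lambda'z^2$.
- There are at most $L+4$ indices with $\lambda'z<r_k\le z$, and they meet at most five blocks. They contribute at most $4\lambda'z^2\sum a_k/\sigma_k\le20\lambda'z^2$.
- The indices with $r_k\le\lambda'z$ contribute at most $2z\sum_{r_k\le\lambda'z}r_k\le3\lambda'z^2$.

The total is at most $\lambda z^2$. By (5), the variable $W:=\sup_{\mathcal M}(G-G_N-\lambda\mathcal J)$ is at most $CS^2/\lambda$ with probability at least $1-\delta$.

Replacing $\delta=1/8$ by $8^{-s}$ with $s\ge1$ multiplies each $h_k$ by at most $s$. The same argument then gives $\mathbb P[W>CsS^2/\lambda]\le8^{-s}$, and so $\mathbb E[W]\le CS^2/\lambda$. The last term of (4) has mean zero. Therefore
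$$\mathbb E[\mathcal E_{\rm gen}]\le\lambda\big(\eta+\mathbb E[\mathcal E_{\rm gen}]\big)+CS^2/\lambda,$$
and $\lambda\le1/4$ implies the claim. □

4.2. **Lower bounds.** We first find a tree in $\mathcal M$ which carries a fixed fraction of its complexity, and then hide a good branch in it.

A *tree* is a finite rooted tree whose leaves $\Theta$ are points of $\mathcal M$. Each inner node $v$ has $m_v\ge2$ children and a level $k(v)\in\mathbb N_0$, and levels increase strictly along branches. With $r_v:=r_{k(v)}$, leaves below different children of $v$ must have distance at least $r_v/8$.

In an *ordinary* tree we set $h_v:=(\ln m_v)/N$. We also admit the *pair*, which consists of a root of level 0 with $h_v:=t/N$ and two leaves at distance $D$.

Write $v\prec\Theta$ for the inner nodes on the branch to $\Theta$. The *profile* of $\Theta$ is the sequence with entries $r_v\psi_\lambda(h_v)$ at the positions $k(v)$, $v\prec\Theta$, and zeros elsewhere.

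**Lemma 4.7.** *Let $c_0=1/400$. For all $\lambda\in[0,1]$ and $L\in\mathbb N\cup\{\infty\}$ there is a tree all of whose profiles $a$ satisfy $\|a\|_{(L)}>c_0S_{\lambda,L}$.*

*Proof.* Write $\tau=c_0S_{\lambda,L}$ and $\psi=\psi_\lambda$, and suppose there is no such tree. The pair shows that $D\psi(t/N)\le\tau$.

Let $\emptyset\ne A\subseteq\mathcal M$ and let $a\ge0$ be a sequence supported in $\{0,\dots,k-1\}$. Call $(A,k,a)$ *rich* if there is an ordinary tree with leaves in $A$ and levels at least $k$ all of whose profiles $a'$ satisfy $\|a+a'\|_{(L)}>\tau$. Richness is preserved when $A$ or $a$ increases. If the triple is not rich, a tree with a single leaf shows that $\|a\|_{(L)}\le\tau$.

We construct nested partitions with $A_0(\Phi)=\mathcal M$ and cells $A_k(\Phi)$ of diameter at most $2r_k$. The subcells of each cell are numbered $1,2,\dots$, and $i_k(\Phi)$ is the number of $A_{k+1}(\Phi)$ within $A_k(\Phi)$. Let $a^k(\Phi)$ have the entries $r_j\psi(\ln i_j(\Phi)/N)$ at the positions $j<k$ with $j\equiv k\pmod3$, and zeros elsewhere. We maintain that
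$$(A_k(\Phi),k,a^k(\Phi))\ \text{ is not rich.}\tag{6}$$
For $k\le2$ this holds by assumption, since $a^k=0$.

Let $A$ be a cell of level $k$, and let $a$ be the common value of $a^k$ on $A$. For $\Phi\in A$, let $i^*(\Phi)\in\mathbb N\cup\{\infty\}$ be the least $i$ for which
$$\big(A\cap B(\Phi,r_{k+2}),\ k+3,\ a+r_k\psi(\ln i/N)\,\mathbf e_k\big)$$
is rich, where $\mathbf e_k$ is the $k$-th unit sequence. Successively choose $\Phi_i$ minimizing $i^*$ on the uncovered part of $A$. Subcell $i$ is the uncovered part of $A\cap B(\Phi_i,r_{k+1})$. The process stops by compactness.

Suppose that $i^*(\Phi_i)\le i$. Then $i^*(\Phi_j)\le i$ for all $j\le i$. The balls $B(\Phi_j,r_{k+2})$ are at least $r_{k+1}-2r_{k+2}=r_k/8$ apart. Join the corresponding $i$ trees at a new root of level $k$, or keep the single tree if $i=1$. This makes $(A,k,a)$ rich, contrary to (6).

Hence $i<i^*(\Phi_i)\le i^*(\Phi)$ for all $\Phi$ in subcell $i$. However the next two partitions are chosen, $A_{k+3}(\Phi)\subseteq A\cap B(\Phi,r_{k+2})$. So (6) holds for $k+3$.

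Adding the three residue classes gives $\|(r_k\psi(\ln i_k(\Phi)/N))_k\|_{(L)}\le3\tau$ for every $\Phi$. For each $k\ge0$, put the mass $\prod_{j\le k}(4i_j^2)^{-1}$ on one point of each cell of level $k+1$. The total mass is at most one because $\sum_i(4i^2)^{-1}<1/2$. Let $\mu$ be the normalized measure.

Since $A_{k+1}(\Phi)\subseteq B(\Phi,r_k)$, we get $Nh_k(\Phi)\le2\sum_{j\le k}(t+\ln i_j(\Phi))$. Lemma 3.3 now gives $S_{\lambda,L}\le86(\frac43\tau+3\tau)<400\tau$, a contradiction. □

Next we define random observations on a tree. Take finitely many *channels* $u$, with probabilities $\pi_u\in[0,1]$ and biases $b_{uv}\in[0,1]$ at the inner nodes $v$. An observation $\xi$ consists of variables $Y_u\in\{0,1\}$ and one sign for each channel and each edge. Under $P_0$ all of these are independent, the signs are uniform and $\mathbb E[Y_u]=\pi_u$.

For $v\prec\Theta$, let $X_{uv}^\Theta$ be the sign of channel $u$ on the edge by which the branch to $\Theta$ leaves $v$. Let $P_\Theta$ have the $P_0$-density
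$$p_\Theta:=\prod_u\prod_{v\prec\Theta}\big(1-Y_ub_{uv}X^\Theta_{uv}\big).$$
Under $P_{\Theta^*}$ the law of the $Y_u$ is unchanged. The mean of $Y_uX_{uv}^\Theta$ is $-\pi_ub_{uv}$ if the edge lies on the branch to $\Theta^*$, and zero otherwise. We require:

- (B1) $\sum_u\pi_ub_{uv}^2\le h_v/16$ for every $v$.
- (B2) For every $u$, either $\pi_u=1$, or $\sum_{v\prec\Theta}b_{uv}^2\le1$ for all $\Theta$.

Draw $\Theta^*$ by descending from the root through uniformly chosen children. Call a leaf *wrong* if its branch leaves the root by a different edge than that of $\Theta^*$.

**Lemma 4.8.** *Assume (B1) and (B2). There is $\delta'>\delta$ such that every randomized rule based on $N$ independent observations from $P_{\Theta^*}$ selects a wrong leaf with probability at least $\delta'$.*

*Proof.* Consider an ordinary tree. Let $v$ range over the nodes which the branches to $\Theta$ and $\Theta'$ leave by the same edge. Using (B1), (B2) and $e^y-1\le2y$ on $[0,1]$, we find
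$$\big(\mathbb E_0[p_\Theta p_{\Theta'}]\big)^N=\prod_u\Big(1-\pi_u+\pi_u\prod_v(1+b_{uv}^2)\Big)^N\le\prod_vm_v^{1/8}.$$
For two independent descents from any node, the mean of the last product is at most $8/7$. This follows by induction from the leaves, because $m^{1/8}\le(m+7)/8$ implies
$$1-\frac1m+\frac{m^{1/8}}m\cdot\frac87\le\frac87.$$
Let the root have $m$ children. Given the first edge, the density of the $N$ observations thus has second moment at most $\frac87m^{1/8}$. If the rule picks edge $i$ with probability $\varphi_i$ under $P_0^{\otimes N}$, the Cauchy–Schwarz inequality bounds its success probability by
$$\frac1m\sum_i\big(\tfrac87m^{1/8}\varphi_i\big)^{1/2}\le\big(\tfrac87m^{-7/8}\big)^{1/2}<\tfrac45.$$
So $\delta'=1/5$ works.

For the pair, the Hellinger affinity of the two laws is
$$\prod_u\Big(1-\pi_u+\pi_u\frac{1+\sqrt{1-b_{uv}^2}}2\Big)\ge\prod_u\Big(1-\frac{\pi_ub_{uv}^2}2\Big)\ge e^{-t/(16N)}.$$
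By Le Cam's inequality $\int\min\{p,p'\}\ge\frac12(\int\sqrt{pp'})^2$, the error probability is at least $\delta':=\frac14\delta^{1/8}>\delta$. □

**Lemma 4.9.** *Let $p\in\{1,2\}$ and $\Delta>0$, and assume (B1) and (B2). Let $\ell(\Theta;\xi)$ be defined on the leaves, with $\ell\ge0$ if $p=2$, such that $\ell^{1/p}$ is $\frac12$-Lipschitz. Suppose that under every $P_{\Theta^*}$:*

- *the mean loss of each wrong leaf exceeds that of $\Theta^*$ by at least $\Delta$;*
- *the mean of $\chi$ is at most $\eta/2$, where $\chi=\ell(\Theta^*)-\min_\Theta\ell(\Theta)$ for $p=1$ and $\chi=\ell(\Theta^*)$ for $p=2$.*

*Then for every method there is a loss in $\mathcal L_p(\eta)$ on $[0,1]$ for which its error exceeds $\Delta/2$ with probability greater than $\delta$.*

*Proof.* Extend the loss by
$$\ell(\Phi;\xi)^{1/p}:=\min_\Theta\big\{\ell(\Theta;\xi)^{1/p}+d(\Phi,\Theta)\big\}.$$
This expression is 1-Lipschitz. If $\Theta_\Phi$ is a leaf nearest to $\Phi$, then $d(\Theta,\Theta_\Phi)\le2d(\Phi,\Theta)$ for every leaf $\Theta$. Hence $\ell(\Phi;\xi)\ge\ell(\Theta_\Phi;\xi)$, and we may assume that the method returns a leaf.

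Divide $[0,1]$ into $K$ equal intervals. Draw $\Theta^*$, then independent $\xi_1,\dots,\xi_K\sim P_{\Theta^*}$, and use the loss $\ell(\bullet;\xi_j)$ on the $j$-th interval. Each newly visited interval reveals at most one fresh observation. By Lemma 4.8, the method returns a wrong leaf with probability at least $\delta'$, for every $K$.

By the law of large numbers, the following event has probability tending to one as $K\to\infty$: the cost of every wrong leaf exceeds that of $\Theta^*$ by more than $\Delta/2$, and the average of $\chi$ is at most $\eta$. If $\eta=0$, the second condition holds because $\chi=0$ almost surely. On this event the loss lies in $\mathcal L_p(\eta)$. For large $K$, some realization in the event therefore has conditional failure probability greater than $\delta$. □

*Proof of Theorem 4.1 (ii).* Let $\varepsilon=c_0\mathcal R_1/32$ and $\lambda=\varepsilon/(\varepsilon+\eta)$. Then $\lambda\eta\le\varepsilon$, so $S_{\lambda,\infty}\ge\mathcal R_1/2$. Lemma 4.7 gives a tree with $\sum_{v\prec\Theta}r_v\psi_\lambda(h_v)\ge16\varepsilon$ for all $\Theta$.

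Proceeding downwards from the root, choose $g_v\in[0,\psi_\lambda(h_v)/16]$ as large as possible subject to the partial sums of $r_vg_v$ being at most $\varepsilon$. Then $\sum_{v\prec\Theta}r_vg_v=\varepsilon$ for every leaf.

Use one channel per inner node, biased at that node only, with
$$b_{vv}=\max\{\lambda,\psi_0(h_v)\},\qquad\pi_v=g_v/b_{vv}\le1.$$
Condition (B2) is clear, and (B1) follows from $b_{vv}\psi_\lambda(h_v)\le h_v$. Set
$$\tilde\ell(\Theta):=\sum_{v\prec\Theta}r_v\big(Y_v(1+X_{vv}^\Theta)-\pi_v\big).$$
Each summand lies in $[-r_v,2r_v]$. If two branches separate at $v$, their values thus differ by at most $4r_v$. So $\ell:=\tilde\ell/64$ is $\frac12$-Lipschitz.

The mean of $\tilde\ell$ is $-\varepsilon$ at $\Theta^*$ and zero at wrong leaves. Moreover, $\tilde\ell(\Theta)\ge-\sum_{v\prec\Theta}r_v\pi_v\ge-\varepsilon/\lambda=-\varepsilon-\eta$. Hence $\chi$ has mean at most $\eta/64$, and Lemma 4.9 applies with $\Delta=\varepsilon/64$.

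For the metric (1), the extension formula defines the loss on all of $\mathcal V$. Subtracting $C_1+\min_\Theta\ell(\Theta;x)$ ensures (A1) and changes neither the error nor the effective loss. □

*Proof of Theorem 4.2 (ii).* Let $\varepsilon=c_0^2\mathcal R_2/64$. We construct $\tilde\ell\ge0$ with three properties:

- its square roots differ by at most $5r_v$ between branches which separate at $v$;
- its mean at $\Theta^*$ is at most $4\eta$;
- its mean at wrong leaves is larger by at least $\varepsilon/8$.

The claim then follows from Lemma 4.9 for $\ell=2^{-13}\tilde\ell$.

*Case 1: $\eta\le4\varepsilon$.* Taking $L=1$ in the definition of $\mathcal R_2$ shows that $S_{0,1}^2\ge\mathcal R_2/8$. On the tree of Lemma 4.7 for $S_{0,1}$, use one channel per node, biased at that node only, with $b_{vv}=1$ and $\pi_v=\min\{1,h_v\}/16$. Set
$$\tilde\ell(\Theta):=\sum_{v\prec\Theta}r_v^2Y_v(1+X_{vv}^\Theta).$$
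This vanishes almost surely at $\Theta^*$. At wrong leaves its mean is at least $c_0^2S_{0,1}^2/16\ge\varepsilon/2$. The square roots differ by at most $(32/15)^{1/2}r_v$.

*Case 2: $\eta>4\varepsilon$.* Choose $L$ such that $\lambda:=4^{-L}$ satisfies $\varepsilon/4<\lambda\eta\le\varepsilon$. Then $S_{0,L}^2\ge\lambda\mathcal R_2/2$. Take the tree of Lemma 4.7 for $S_{0,L}$.

Given numbers $s_v\in[0,\psi_0(h_v)/4]$, put $a_v=r_vs_v$. Let $U(v)$ consist of $v$ and its ancestors whose levels lie in the same block, and let $\sigma_v=\sum_{u\in U(v)}a_u$. Then
$$\tfrac12\sigma_v^2\le\sum_{u\in U(v)}a_u\sigma_u\le\sigma_v^2.\tag{7}$$
For maximal $s_v$, summing (7) over the blocks gives $\sum_{v\prec\Theta}a_v\sigma_v\ge c_0^2S_{0,L}^2/32\ge\lambda\varepsilon\ge\lambda^2\eta$. Truncating downwards from the root as before, we arrange that
$$\sum_{v\prec\Theta}a_v\sigma_v=\lambda^2\eta\qquad\text{for every leaf }\Theta.\tag{8}$$

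Call $v$ *coarse* if $r_v>\sqrt\eta$ and *fine* otherwise. There are two kinds of channels.

- A channel $\circ$, with $\pi_\circ=1$ and $r_\circ:=\sqrt\eta$, *serves* all fine nodes $v$ with bias $b_{\circ v}=s_v$.
- Each coarse node $u$ is a channel with $\pi_u=a_u\sigma_u/(\lambda r_u)^2$. It serves the coarse nodes $v$ with $u\in U(v)$ and $a_v>0$, with bias $b_{uv}=\lambda s_vr_u/\sigma_v$.

All other biases are zero. By (8), $\pi_u\le1$. For coarse channels, $b_{uv}\le\lambda r_u/r_v\le1/4$, and summing this geometric bound gives (B2). By (7), $\sum_u\pi_ub_{uv}^2\le s_v^2$, which gives (B1). Define
$$\tilde\ell(\Theta):=4\eta+2\sum_{u\prec\Theta\text{ coarse}}r_u^2(Y_u-\pi_u)+\sum_{v\prec\Theta}\ \sum_{u\text{ serves }v}r_ur_vY_uX_{uv}^\Theta.$$

At wrong leaves the mean is $4\eta$. At $\Theta^*$, each node $v\prec\Theta^*$ lowers it by
$$r_v\sum_ur_u\pi_ub_{uv}\ge\frac{a_v\sigma_v}{2\lambda}.$$
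For coarse $v$ this follows from (7). For fine $v$ the left-hand side is $a_v\sqrt\eta$, and $\sigma_v^2\le2\lambda^2\eta$ by (7) and (8). By (8), the total gap is at least $\lambda\eta/2>\varepsilon/8$.

It remains to check non-negativity and the first property. Along a branch, the $r_v$ served by a channel $u$ sum to at most $\frac43r_u$. Also, the $r_u^2\pi_u$ of its coarse nodes sum to at most $\eta$. Hence
$$\tilde\ell(\Theta)\ge\frac23\Big(\eta+\sum_{u\prec\Theta\text{ coarse}}Y_ur_u^2\Big).$$
Let $\Theta,\Theta'$ separate at $v$. Let $w$ be the maximum of $Y_ur_u$ over $\circ$ and the coarse nodes at or above $v$. Both losses are at least $\frac23w^2$, and the sum of these $Y_ur_u$ is at most $\frac73w$. Each channel $u$ strictly below $v$ contributes at most $\frac{10}3r_u^2$ in absolute value. Therefore
$$|\tilde\ell(\Theta)-\tilde\ell(\Theta')|\le2\cdot\tfrac73w\cdot\tfrac43r_v+2\cdot\tfrac{10}3\cdot\tfrac1{15}r_v^2\le7wr_v+\tfrac49r_v^2.$$
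For $y,y'>0$ and $A,B\ge0$, the bound $|y-y'|\le A+B$ implies $|\sqrt y-\sqrt{y'}|\le A/(\sqrt y+\sqrt{y'})+\sqrt B$. So the square roots differ by at most $(\frac72\sqrt{3/2}+\frac23)r_v<5r_v$. □

4.3. **Norm error.** Assume that
$$\tfrac\gamma2\|\Phi-\Phi^*\|_{\mathcal V}^2\le\mathcal J(\Phi)-\mathcal J(\Phi^*)\le\tfrac\Gamma2\|\Phi-\Phi^*\|_{\mathcal V}^2\qquad\text{on }\mathcal M.\tag{9}$$
This follows from the smoothness and strong convexity assumptions of [1] when $\mathcal M$ lies in the neighbourhood of strong convexity. The quasi-optimality result [1, Corollary 4.22] needs a sample size of order $\mathcal E_{\rm best}^{-4}$ times the entropy. For noise-free problems far fewer samples suffice.

**Corollary 4.10.** *Let a noise-free problem satisfy (A2) and (9), with $\mathcal E_{\rm best}>0$. Let $\alpha\in(0,1]$ and $d(\Phi,\Psi)=C_2\|\Phi-\Psi\|_{\mathcal V}$. Then*
$$\mathcal E_{\rm norm}^2\le(1+\alpha)\frac\Gamma\gamma\,\mathcal E_{\rm best}^2$$
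*with probability at least $1-\delta$ in each of the following cases.*

(a) *$N\ge CH/(\alpha^2\Gamma\mathcal E_{\rm best}^2)$, with $H$ as in (2).*

(b) *Every subset of $\mathcal M$ of diameter $R$ has covering numbers at most $(3R/r)^n$ for $r\le R$, as is the case in $n$-dimensional spaces, and*
$$N\ge C\,\frac{C_2\,(n+t)}{\alpha^2\sqrt{\gamma\Gamma}\;\mathcal E_{\rm best}}.$$

*Proof.* The effective loss is at most $\eta:=\frac\Gamma2\mathcal E_{\rm best}^2$. By (9), it suffices to show $\mathcal E_{\rm gen}\le\alpha\eta$. In case (a) this follows from Theorem 4.1 and (2).

In case (b), consider for $j\ge0$ the compact sets
$$\mathcal M_j:=\{\Phi\in\mathcal M:\mathcal J(\Phi)-\mathcal J(\Phi^{\mathcal M})\le2^{j+1}\alpha\eta\}.$$
Their effective loss is at most $\eta$. By (9), their diameter is at most $D_j:=4C_22^{j/2}\sqrt{\Gamma/\gamma}\,\mathcal E_{\rm best}$. Apply Theorem 4.1 on $\mathcal M_j$, using (2) with $\lambda=c\alpha$. With probability at least $1-2^{-j-1}\delta$, every empirical minimizer on $\mathcal M_j$ has error at most
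$$\frac{\alpha\eta}2+\frac{CD_j(n+t+j)}{\alpha N}\le2^j\alpha\eta.$$
If $\mathcal E_{\rm gen}>\alpha\eta$, then $2^j\alpha\eta<\mathcal E_{\rm gen}\le2^{j+1}\alpha\eta$ for some $j$. In that case $\Phi^{\mathcal M,N}$ is an empirical minimizer on $\mathcal M_j$ which violates this bound. A union bound over $j$ concludes the proof. □

## 5. Problems in UQ

In Uncertainty Quantification, the solution of a parametric PDE is a function $\Phi^*\in\mathcal V=L^2(\Omega,\rho;\mathcal X)$ with, for instance, $\mathcal X=H^1_0$. In [1] it is learned from solver calls by means of the loss $\ell(\Phi;x)=\|\Phi(x)-\Phi^*(x)\|_{\mathcal X}^2$.

Let $\mathcal M$ be compact in $L^\infty(\Omega,\rho;\mathcal X)$, and let $d$ be the corresponding distance. This covers closed bounded sets of low-rank tensors in a finite element and polynomial basis on a bounded parameter domain.

**Corollary 5.1.** *For all $\Phi^*\in\mathcal V$ and $\alpha\in(0,1]$,*
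$$\mathbb E[\mathcal E_{\rm norm}^2]\le(1+\alpha)\,\mathcal E_{\rm best}^2+C\,\frac{\ln(2/\alpha)}\alpha\sum_{k\ge0}r_k^2\min\Big\{1,\frac{\ln(8\nu(r_k))}N\Big\}.$$

*Proof.* By the triangle inequality, $\ell\in\mathcal L_2(\mathcal E_{\rm best}^2)$. Moreover, $\mathcal E_{\rm norm}^2=\mathcal E_{\rm best}^2+\mathcal E_{\rm gen}$. In Theorem 4.2 take the least $L$ with $C4^{-L}\le\alpha$. Then use Lemma 3.4 and $\|a\|_{(L)}^2\le L\|a\|_{(1)}^2$. □

If $\ln\nu(r)\lesssim r^{-\beta}$, the remainder is of order $N^{-1}$ for $\beta<2$, $N^{-1}\ln N$ for $\beta=2$ and $N^{-2/\beta}$ for $\beta>2$. The solution $\Phi^*$ need not be bounded, and the number of parameters enters only through the entropy.

## 6. Assessment and Outlook

Under (A1) and (A2), Theorem 4.1 determines up to absolute constants how the worst-case generalization error depends on the model class and the effective loss. Empirical risk minimization with independent samples attains this error without knowledge of $\eta$.

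The lower bounds concern methods which return an element of $\mathcal M$, and the losses used to prove them are constructed for this purpose. In particular, $\mathcal L_2(\eta)$ is larger than the family of least squares losses in Section 5. Faster rates thus remain possible for specific PDEs, but they must use further structure, such as regularity in $x$ or a restricted isometry property [8]. The cost of computing the empirical minimizer has not been considered.
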